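\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CeP}{\ensuremath{\mathrm{C}_{=}\mathrm{P}}}
\newcommand{\CeEXP}{\ensuremath{\mathrm{C}_{=}\mathrm{EXP}}}
\newcommand{\NPC}{\ensuremath{\mathrm{NP}\wedge\CeP}}
\newcommand{\hyp}{\ensuremath{\mathrm{FP}\neq\#\mathrm{P}}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\pool}{\mathcal{P}}
\newcommand{\enc}{\mathrm{enc}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Safe Queries on Probabilistic Databases:\\
Recognition and Combined Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
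\maketitle

\begin{abstract}
The dichotomy of Dalvi and Suciu divides unions of conjunctive queries (UCQs)
into \emph{safe} queries, which have polynomial data complexity on
tuple-independent databases, and \#P-hard queries. The known procedures for
testing safety and for evaluating safe queries are super-exponential in the
query. We determine the complexity of both tasks, assuming $\hyp$ (otherwise
every UCQ is tractable).

Our main result is that deciding safety is complete for \CeEXP, the
exponential-time exact counting class, which contains coNEXP. Hardness holds
for connected conjunctive queries without constants, over a single relation
symbol of unbounded arity. For every fixed arity bound $r\geq 3$, with
constants allowed, the problem is complete for \NPC. For queries on graphs
(arity two, no constants), it is \CeP-complete for UCQs and in PTIME for
conjunctive queries. We further show that a safe query of size~$m$ can be
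evaluated on an instance~$I$ in time $2^{2^{O(m\log m)}}|I|^{O(1)}$, and that
$O(m\log m)$ cannot be replaced by $o(m\log m)$ under the exponential time
hypothesis. By contrast, when the signature and the constants are fixed, every
class of UCQs has either PTIME or \#P-hard combined complexity.
\end{abstract}

\section{Introduction}

A \emph{tuple-independent database} represents uncertain data by attaching a
probability to each fact~\cite{sork}. The \emph{probabilistic query evaluation}
problem (PQE) asks for the probability that a Boolean query holds when the
facts are drawn independently. For a fixed union of conjunctive queries (UCQ),
the complexity of this problem was settled by Dalvi and Suciu~\cite{ds12}: it
is in PTIME if the query is \emph{safe}, and \#P-hard otherwise.

A database system, however, receives the query as input. It must find out on
which side of the dichotomy the query lies, and then evaluate it. The known
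procedures for both steps are super-exponential in the query~\cite{ds12,sork}.
This cost was one of the reasons that led Amarilli, Monet, and
Senellart~\cite{ams17} to study the \emph{combined complexity} of PQE. They
obtained tractable cases by restricting the instances to be paths or trees.
This does not tell us whether the cost that motivated their work is inherent,
or whether a better formulation of the dichotomy would remove it. We therefore
ask: \emph{when instances are unrestricted, how hard is it to recognize the
tractable queries, and how hard is it to evaluate them?}

\paragraph*{Related work.}
For conjunctive queries (CQs) without self-joins, safety is a simple syntactic
condition~\cite{ds07a}. Dalvi and Suciu then classified all CQs~\cite{ds07b},
listing the query complexity as an open direction, and later all
UCQs~\cite{ds12}. Their final criterion depends on cancellations in an
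inclusion--exclusion formula, applied recursively to an exponentially larger
\emph{ranked} form of the query. To our knowledge, the complexity of deciding
this criterion has remained open, for CQs as well as for UCQs.

The closest results concern Euler characteristics. Monet~\cite{monet20} showed
that a query from a specific family of arity two is safe exactly when an Euler
characteristic vanishes, and Roune and S\'aenz-de-Cabez\'on~\cite{rs13} showed
that Euler characteristics are hard to compute and to test for zero. Our lower
bound for unions of graph queries is a small step from these two works, and
Monet's result is also the starting point of our main reduction. Focke,
Goldberg, Roth, and \v{Z}ivn\'y~\cite{fgrz24} used Euler characteristics in a
similar spirit, to prove the NP-hardness of a different recognition problem:
deciding whether the answers to a UCQ can be counted in linear time.

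Work on combined complexity since~\cite{ams17} has addressed
approximation~\cite{vbm23,abgm} and treelike instances~\cite{ams26}. We consider
exact evaluation on arbitrary instances.

\paragraph*{Problem statement.}
We study two problems. The \emph{safety problem} takes a query and asks whether
it is safe. The \emph{evaluation problem} takes a safe query and a
probabilistic instance, and asks for the probability of the query. We start from
CQs on graphs, as in~\cite{ams17}, and add two features proposed there as future
work: \emph{unions} and \emph{higher arity}. Throughout, we assume $\hyp$, so
that the safe queries are exactly those with PTIME data complexity.

\begin{table}[t]
\caption{Complexity of deciding safety, assuming $\hyp$. Graph queries have
arity at most two and no constants. Constants are allowed in the other columns.}
\label{tab:main}
\centering
\begin{tabular}{lccc}
\toprule
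 & Graph queries & Arity $\leq r$, for fixed $r\geq3$ & Unbounded arity\\
\midrule
CQs & PTIME & $(\NPC)$-complete & \CeEXP-complete\\
UCQs & \CeP-complete & $(\NPC)$-complete & \CeEXP-complete\\
\midrule
 & Props.~\ref{prp:graph-ucq} and~\ref{prp:graph-cq}
 & Theorem~\ref{thm:bounded} & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Results.}
Table~\ref{tab:main} gives the complexity of the safety problem. After the
preliminaries of Section~\ref{sec:prelim}, we prove in
Section~\ref{sec:unbounded} that the general problem is \CeEXP-complete
(Theorem~\ref{thm:main}). In particular, it is neither in NP nor in coNP, so no
reformulation of the dichotomy can give short, efficiently checkable
certificates for either side. The lower bound already holds for connected
constant-free CQs over one relation symbol. Its proof makes a CQ describe an
exponentially long chain of subqueries, whose hard part cancels exactly when an
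exponential-time machine has as many accepting as rejecting runs. For the upper
bound, we give a form of the safety criterion that works directly on the input
query, without constructing its ranked form.

In Section~\ref{sec:bounded}, we show that the same two tools give matching
bounds when the arity is fixed. Testing for exact cancellation is needed for
UCQs already on graphs, and for CQs with constants from arity three onwards.

We turn to evaluation in Section~\ref{sec:evaluation}. With a fixed signature
and a fixed set of constants, a class of UCQs has PTIME combined complexity if
all its members are safe, and is \#P-hard otherwise
(Proposition~\ref{prp:fixed}). Without this restriction, the dependence on the
query size~$m$ is $2^{2^{\Theta(m\log m)}}$, where the lower bound applies to
every algorithm and assumes the exponential time hypothesis
(Theorem~\ref{thm:eval}). We conclude in Section~\ref{sec:conclusion}.

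\section{Preliminaries}\label{sec:prelim}

\paragraph*{Instances and queries.}
We take the natural numbers, with their order, as our \emph{elements}. A
\emph{signature} is a finite set of relation symbols of positive arity, and an
\emph{instance} is a finite set of facts. A \emph{CQ} is a non-empty finite set
of atoms over variables and constants, read as an existentially quantified
conjunction. A \emph{UCQ} is a non-empty disjunction of CQs. Its size $|Q|$ is
the number of occurrences of symbols, variables, and constants, and its
\emph{arity} is the largest arity of its symbols. A \emph{graph query} has arity
at most two and no constants. Unlike in~\cite{ams17}, a pair of vertices may
carry several labels, and the signature is part of the input unless stated
otherwise.

Homomorphisms from queries fix the constants. A UCQ $Q$ implies $Q'$ iff every
disjunct of~$Q$ receives a homomorphism from a disjunct of~$Q'$~\cite{sy80}. A
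UCQ is \emph{minimized} if there is no homomorphism between distinct disjuncts
and every endomorphism of a disjunct is an automorphism. Any UCQ can be
minimized in exponential time by deleting disjuncts and atoms. A \emph{minimal
model} of~$Q$ is an inclusion-minimal instance that satisfies~$Q$. We write
$\ov{Q}$ for the function on instances that is $0$ when $Q$ holds and $1$
otherwise.

The \emph{components} of a CQ are its maximal sets of atoms connected through
shared variables, so each ground atom is a component. A \emph{root} is a
variable that occurs in all atoms. A CQ is \emph{hierarchical} if, for any two
variables, the sets of atoms containing them are nested or disjoint. A UCQ is
hierarchical if its disjuncts are. A connected hierarchical CQ is a ground atom
or has a root. Hierarchical CQs are acyclic, so they can be evaluated on
non-probabilistic instances in PTIME combined complexity~\cite{yan81}. Hence
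equivalence of hierarchical UCQs is in PTIME.

\paragraph*{Probabilistic query evaluation.}
A \emph{probabilistic instance} is an instance $I$ with a rational probability
for each fact, and $|I|$ is the length of its encoding. A \emph{possible world}
keeps each fact independently with its probability. The problem
$\mathrm{PQE}(Q)$ asks, given~$I$, for the probability $\Pr(Q)$ that the world
satisfies~$Q$.

\emph{All results below assume $\hyp$.} We call $Q$ \emph{safe} if
$\mathrm{PQE}(Q)$ is in PTIME. By~\cite{ds12}, this agrees with the syntactic
notion of safety, and $\mathrm{PQE}(Q)$ is \#P-hard for all other UCQs.

A partition of the facts of~$I$ \emph{splits} $Q$ if a world satisfies $Q$
exactly when its intersection with some part does. Then $\Pr(\neg Q)$ is the
product of the same probabilities on the parts. More generally, suppose that a
partition splits each query of a fixed finite family. The vector of their truth
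values is then a coordinatewise disjunction of independent random vectors, so
its distribution can be computed in PTIME from its distributions on the parts.

The next lemma is due to Dalvi and Suciu (see \cite[Theorem~1.4]{ds07b} for
CQs). We recall the argument in the form that we need.

\begin{lemma}\label{lem:hier}
Every minimized safe UCQ is hierarchical.
\end{lemma}

\begin{proof}
Suppose that a disjunct $q$ has an atom $A$ containing $x$ but not~$y$, an atom
$A'$ containing $y$ but not~$x$, and an atom containing both. Given a bipartite
graph $(X\sqcup Y,E)$ on fresh elements, let $I$ be the union of the sets
$q[a/x,b/y]$ for $(a,b)\in E$, reading the other variables as further fresh
elements. Give probability $1/2$ to the copies of $A$ and~$A'$, and
probability~$1$ to the other facts. Collapsing $X$ to~$x$ and $Y$ to~$y$ maps
$I$ to~$q$.

If a disjunct maps to a world, then composing with the collapse shows that this
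disjunct is~$q$ and that the composition is an automorphism, which we may take
to be the identity. So the query holds iff $A[a/x]$ and $A'[b/y]$ are kept for
some $(a,b)\in E$. Computing this probability is \#P-hard~\cite{pb83}.
\end{proof}

\paragraph*{Complexity classes.}
The \emph{gap} of a nondeterministic machine on an input is its number of
accepting runs minus its number of rejecting runs. Gaps can be added by
guessing, and multiplied by running machines in sequence and multiplying the
signs of their runs~\cite{ffk94}. A language is in \CeP{} if it is the set of
inputs on which some polynomial-time machine has gap zero~\cite{wagner86,ffk94}.
The class \CeEXP{} is defined likewise with time $2^{n^{O(1)}}$. We have
$\mathrm{coNP}\subseteq\CeP$ and
$\mathrm{coNEXP}\subseteq\CeEXP\subseteq\mathrm{EXPSPACE}$. The class \NPC{}
consists of the intersections of an NP language with a \CeP{} language.
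Completeness for these classes is under polynomial-time many-one reductions.

\section{Queries of Unbounded Arity}\label{sec:unbounded}

This section proves our main result. We show hardness first, and then
membership.

\begin{theorem}\label{thm:main}
Assume $\hyp$. Deciding whether a UCQ is safe is \CeEXP-complete. Hardness
holds for connected hierarchical CQs without constants over a single relation
symbol, whose arity is part of the input.
\end{theorem}

\subsection{Hardness Results}

The \emph{Euler characteristic} of a Boolean function $f$ is
$\chi(f)=\sum_{\nu\models f}(-1)^{|\nu|}$, where $|\nu|$ is the number of true
variables of the valuation~$\nu$. It is zero whenever $f$ does not depend on one
of its variables. For $K\geq1$, consider the CQs
\begin{align*}
h_0&=\exists xy\; R(x)\wedge S_1(x,y), \qquad\qquad
h_K=\exists xy\; S_K(x,y)\wedge T(y),\\
h_i&=\exists xy\; S_i(x,y)\wedge S_{i+1}(x,y)\qquad(0<i<K).
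\end{align*}

\begin{theorem}[{\cite{ds12}, in the form of \cite[Corollary~3.9]{monet20}}]
\label{thm:chain}
For a monotone Boolean function $f$, the problem
$\mathrm{PQE}(f(h_0,\dots,h_K))$ is in PTIME if $\chi(f)=0$, and is \#P-hard
otherwise.
\end{theorem}

We will apply this theorem with $K$ exponential in the size of our query. We
need a succinct description of~$f$ that is simple enough to be expressed by a
hierarchical query, since by Lemma~\ref{lem:hier} no other query can be safe.

\begin{definition}
A \emph{pattern system} consists of a finite set $\Gamma$, a length $n\geq0$,
and patterns $p_1,\dots,p_k$ with $k\geq1$. A \emph{pattern} is a non-empty set
of pairs $(\gamma,t)$, where $\gamma\in\Gamma$ and $t$ is a word of length~$n$
over bits and variables. All words of a pattern must contain the same variables.

The system defines a hypergraph on $V=\Gamma\times\{0,1\}^n$, whose edges are
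obtained from the patterns by substituting bits for the variables in all
possible ways. Its \emph{Euler characteristic} is $\chi=\sum_A(-1)^{|A|}$, where
$A$ ranges over the subsets of~$V$ that contain no edge.
\end{definition}

When $n=0$, a pattern system is just an explicitly given hypergraph.

\begin{lemma}\label{lem:pattern}
Deciding whether a pattern system has $\chi=0$ is \CeEXP-hard. It is \CeP-hard
for systems with $n=0$.
\end{lemma}

\begin{proof}
Fix a nondeterministic one-tape machine that returns to its first tape cell
before halting. We use the usual encoding of runs by tilings~\cite{veb97}, with
one row per step, one tile per transition, and the halting configuration
repeated until the last row. From an input, it gives an integer $s\geq1$, a
tile set~$\Theta$, and constraints on the $2^s\times2^s$ grid, such that valid
tilings correspond bijectively to runs. The constraints forbid some
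horizontally or vertically adjacent pairs of tiles. They also forbid some tiles
on the first and last columns, and on polynomially many intervals of the first
row. A run accepts iff the first cell $o$ of the last row carries a tile from a
set $\Theta_{\mathrm{acc}}$. The number $s$ is polynomial in the input length
for an exponential-time machine, and logarithmic for a polynomial-time machine.

Let $\Gamma=\Theta\sqcup\{*,\sharp,\flat\}$ and $n=2s$, and identify cells with
words of $\{0,1\}^n$. We take the following edges:
\begin{itemize}
\item $\{(\theta,c),(\theta',c)\}$, for each cell $c$ and all distinct
$\theta,\theta'\in\Theta\cup\{*\}$;
\item an edge of size two for each forbidden pair on adjacent cells, and an
edge of size one for each forbidden tile on a cell;
\item $\{(\sharp,c),(\flat,c)\}$, for each cell $c$;
\item $\{(\theta,o),(\sharp,o)\}$ and $\{(\theta,o),(\flat,o)\}$, for each
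$\theta\in\Theta_{\mathrm{acc}}$.
\end{itemize}
Polynomially many patterns describe these edges. Indeed, the pairs of
consecutive $s$-bit numbers are the instances of $(\vec z\,01^i,\vec z\,10^i)$
for $0\leq i<s$, where both words contain the same variables~$\vec z$. Moreover,
an interval is a union of $O(s)$ sets obtained by fixing a prefix.

To compute $\chi$, fix the tile vertices of~$A$ and sum over the other vertices.
If a cell $c$ has no tile, then $(*,c)$ is unconstrained and the sum is zero.
Otherwise the tile vertices form a valid tiling, their number $4^s$ is even, and
all vertices $(*,c)$ are excluded. Each pair $(\sharp,c),(\flat,c)$ contributes
a factor $1-1-1=-1$, except that the pair at~$o$ contributes $1$ when the run
accepts. So an accepting run contributes $-1$ and a rejecting run
contributes~$1$, and $\chi$ is the opposite of the gap.

If $s$ is logarithmic, we can list the hypergraph explicitly in PTIME. This
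proves the second claim.
\end{proof}

We now translate pattern systems into CQs. A CQ has no explicit disjunction, so
we obtain disjunctions from variables that range over the two bits. We must
also control the matches in which these variables take other values.

\begin{proposition}\label{prp:reduction}
Given a pattern system of length $n$, we can compute in PTIME a hierarchical CQ
that is safe iff $\chi=0$, in each of the following forms:
\begin{enumerate}
\item[(i)] of arity $n+3$, with the constants $0$ and $1$;
\item[(ii)] connected and without constants, of arity $n+5$;
\item[(iii)] connected and without constants, over a single relation symbol.
\end{enumerate}
\end{proposition}

\begin{proof}
We use symbols $L,L'$, symbols $A_\gamma,B_\gamma$ for $\gamma\in\Gamma$, and
symbols $A'_j,B'_j$ for $1\leq j\leq k$, all of arity $n+3$. In a fact or atom
$X(w,t,x,y)$, where $t$ has length~$n$, we call $w$ the \emph{flag}, $t$ the
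\emph{word}, and $X[wt]$ the \emph{name}. We treat a name $\alpha$ as a binary
symbol and write $\alpha(x,y)$. With fresh variables $x,y$ at each use, let
\begin{align*}
\langle\alpha,\beta\rangle&=\exists xy\;\alpha(x,y)\wedge\beta(x,y),
& v_\gamma(wt)&=\langle A_\gamma[wt],B_\gamma[wt]\rangle,\\
s_j(w)&=\langle A'_j[w0^n],B'_j[w0^n]\rangle,
& \psi_j(w)&=\exists\vec z\bigwedge_{(\gamma,t)\in p_j}v_\gamma(wt),
\end{align*}
where $\vec z$ lists the variables of~$p_j$.

\emph{The chain.} Order $\Gamma$ arbitrarily, and let $\alpha_1,\dots,\alpha_K$
be the following sequence of distinct names:
\begin{itemize}
\item first $L[10^n]$;
\item then $A_\gamma[0t],B_\gamma[0t]$, for each $(\gamma,t)\in V$ in
lexicographic order;
\item then $A'_j[10^n],B'_j[10^n]$, for $j=1,\dots,k$;
\item last $L'[10^n]$.
\end{itemize}
Define $h_0,\dots,h_K$ as above, with $\alpha_i$ in place of~$S_i$, with
$\exists y'\,L[00^n](x,y')$ in place of $R(x)$, and with
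$\exists x'\,L'[00^n](x',y)$ in place of $T(y)$. As $x$ and $y$ vary, the last
two formulas define independent events whose probabilities are easy to compute
and can be chosen freely. Hence Theorem~\ref{thm:chain} still applies.

The queries $h_1,\dots,h_{K-1}$ are of three kinds: the \emph{vertex queries}
$v_\gamma(0t)$, the \emph{switches} $s_j(1)$, and the others, which we call
\emph{links}. A link is a \emph{counter link} if it has the form
$\langle B_\gamma[0t],A_\gamma[0t']\rangle$, with $t'$ the successor of~$t$.
Only $|\Gamma|+k+1$ links are not counter links.

\emph{The query.} Let $Q$ be the conjunction of the following sentences:
\begin{enumerate}
\item[(Q1)] $h_0$, $h_K$, and each link that is not a counter link;
\item[(Q2)] $\exists\vec z\,\langle B_\gamma[0\,\vec z\,01^i],
A_\gamma[0\,\vec z\,10^i]\rangle$, for $\gamma\in\Gamma$ and $0\leq i<n$;
\item[(Q3)] $s_j(0)$, for $1\leq j\leq k$;
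\item[(Q4)] $c_j=\exists w\;s_j(w)\wedge\psi_j(w)$, for $1\leq j\leq k$.
\end{enumerate}
This is a CQ of polynomial size. It is hierarchical because all words of a
pattern contain the same variables. Each counter link is an instance of exactly
one sentence of~(Q2).

\emph{Conditioning on the facts outside the chain.} Call a fact a \emph{chain
fact} if its name is $L[00^n]$, $L'[00^n]$, or some~$\alpha_i$. Fix a set $W$ of
facts that are not chain facts. On instances made of $W$ and of chain facts, $Q$
is a monotone Boolean function $f_W$ of $h_0,\dots,h_K$, as we now check.

The sentences (Q1) are among the~$h_i$, and the sentences (Q3) depend only
on~$W$. A sentence of~(Q2) is true if $W$ satisfies it. Otherwise it is
equivalent to the disjunction of its counter links, since a match in which some
variable of~$\vec z$ is not a bit uses no chain fact. Likewise, $c_j$ is true if
$W$ satisfies it. Otherwise a match must use a chain fact, which requires either
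that $w=1$, or that $w=0$ and all variables of~$p_j$ are bits. Then $c_j$ is
equivalent to
\[
(\epsilon_j\wedge\phi_j)\vee(\epsilon'_j\wedge s_j(1)).
\]
Here $\epsilon_j$ and $\epsilon'_j$ are the truth values of $s_j(0)$ and
$\psi_j(1)$ in~$W$, and $\phi_j$ says that all vertex queries of some edge
generated by~$p_j$ hold.

Call $W$ \emph{critical} if it satisfies no sentence of (Q2) or~(Q4), and makes
all $\epsilon_j$ and $\epsilon'_j$ true. If $W$ is not critical, then $f_W$ is
constantly false, or does not depend on some counter link, or does not depend on
some switch. In all these cases $\chi(f_W)=0$. If $W$ is critical, then $f_W$ is
\[
f=h_0\wedge h_K\wedge\bigwedge_{\Lambda}\Bigl(\bigvee\Lambda\Bigr)\wedge
\bigwedge_{j=1}^k\bigl(\phi_j\vee s_j(1)\bigr),
\]
where the sets $\Lambda$ form a partition of the links.

We compute $\chi(f)$ by fixing the vertex queries and summing over the other
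variables. Each of $h_0$, $h_K$, and the sets $\Lambda$ gives a factor~$-1$. The
switch $s_j(1)$ gives a factor $0$ if $\phi_j$ is true, and a factor $-1$
otherwise. So only the vertex sets that contain no edge contribute, and
$\chi(f)=\pm\chi$.

\emph{If $\chi\neq0$, then $Q$ is unsafe.} Let $W$ contain one fact
$\alpha(0,0)$ for each name $\alpha$ among $A'_j[00^n]$, $B'_j[00^n]$,
$A_\gamma[1t]$, and $B_\gamma[1t]$, for all $j$ and all $(\gamma,t)\in V$. This
set is critical and depends only on~$Q$. Adding it with probability~$1$ to any
probabilistic set of chain facts reduces $\mathrm{PQE}(f(h_0,\dots,h_K))$ to
$\mathrm{PQE}(Q)$. The former is \#P-hard by Theorem~\ref{thm:chain}.

\emph{If $\chi=0$, then $Q$ is safe.} Let $W$ be the random set of facts of the
world that are not chain facts. By independence,
\[
\Pr(Q)=\sum_g\Pr(f_W=g)\cdot\Pr(g(h_0,\dots,h_K)).
\]
As $Q$ is now fixed, the sum has boundedly many terms. Every function $g$ that
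occurs has $\chi(g)=0$, so the second factor is computable in PTIME. For the
first factor, it suffices to compute the joint distribution on~$W$ of the
sentences (Q2), (Q3), (Q4), and~$\psi_j(1)$. We do so by splitting three times.

First, the partition by flags splits all these sentences. On the part with
flag~$a$, each of them is false, or is a conjunction of at most two
\emph{blocks}. By a block we mean a sentence
$\exists\vec z\bigwedge_i\langle\beta_i,\beta'_i\rangle$ whose names have
flag~$a$ and whose words each contain all of~$\vec z$ and otherwise only bits.
Second, all blocks are split by the partition according to the set $D$ of
elements other than $0$ and $1$ in the word of a fact. As $|D|\leq n$, each part
now involves boundedly many names, and on it a block is a Boolean combination
of boundedly many sentences $\langle\beta,\beta'\rangle$. Third, these sentences
are split by the partition according to the last two elements of a fact. The
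resulting parts have bounded size, and we enumerate their worlds. This
proves~(i).

\emph{Removing the constants.} For a hierarchical CQ $P$ with constants $0,1$,
let $P^+$ be obtained by replacing them with new variables $u_0,u_1$ and
prefixing the arguments of every atom with $u_0,u_1$. This CQ is connected and
hierarchical. It is split by the partition according to the first two elements
$(a,b)$ of a fact. On a part with $a\neq b$ it behaves as~$P$, up to renaming
elements. On a part with $a=b$ it behaves as the query $P^=$ obtained from $P$
by replacing $1$ with~$0$. Hence, if $P^=$ is safe, then $P^+$ is safe iff $P$
is.

For (ii), take $Q^+$. In $Q^=$, the sentences $h_0$ and $h_K$ become equivalent
to $\langle L[00^n],L[00^n]\rangle$ and $\langle L'[00^n],L'[00^n]\rangle$. So
all sentences of (Q1) become blocks with flag~$0$, and the three splittings
above show that $Q^=$ is safe.

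For (iii), give the symbols of~$Q$ distinct binary codes of equal length. Let
$P$ be obtained by replacing each atom $X(\vec u)$ with
$U(\mathrm{code}(X),\vec u)$, for a single symbol~$U$. Clearly $P$ is safe iff
$Q$ is. The query $P^=$ contains an atom $U(0,\dots,0,x,y)$, and maps onto it by
sending all flag and word variables to~$0$. So $P^=$ is equivalent to this atom
and is safe, and we take~$P^+$.
\end{proof}

Lemma~\ref{lem:pattern} and Proposition~\ref{prp:reduction}(iii) give the lower
bound of Theorem~\ref{thm:main}.

\subsection{Membership Results}\label{sec:upper}

The algorithm of~\cite{ds12} alternates inclusion--exclusion with the
elimination of a \emph{separator} variable. It runs on a ranked form of the
query, which can be exponentially large even in bounded arity. We follow the
same alternation, but use the ranked form only in the correctness proof. This
lets us express every coefficient as a gap, and certify every failure by a
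small family of instances.

Below, $C$ is a finite set of elements that contains the constants of the
queries under consideration.

\begin{definition}
An instance is \emph{$C$-connected} if its facts are connected through shared
elements outside~$C$. A UCQ is \emph{$C$-local} if all its minimal models are
$C$-connected.
\end{definition}

Fix an order on variables, and write $x_c$ for the first root of a connected
hierarchical CQ $c$ that is not ground. For a hierarchical UCQ $Q$ of arity~$r$,
let $\pool(Q,C)$ be the smallest set that contains the components of the
disjuncts of~$Q$ and, with each non-ground~$c$, the components of $c[a/x_c]$ for
all $a\in C$. A member of this set is determined by an atom of~$Q$ from which
one of its atoms comes, and by the sequence of substituted constants. Each
substitution removes a variable of that atom. Hence
$|\pool(Q,C)|\leq|Q|(|C|+1)^r$.

\begin{lemma}\label{lem:expand}
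Let $Q$ be a hierarchical UCQ of arity~$r$. There is a unique finite expansion
\[
\ov Q=\sum_d\mu_C(Q,d)\,\ov d,
\]
where $d$ ranges over $C$-local UCQs up to equivalence. Each $d$ with a non-zero
coefficient is equivalent to a union of members of $\pool(Q,C)$. Setting
$\mu_C(Q,d)=0$ when $d$ is not $C$-local, the value $\mu_C(Q,d)$ for
hierarchical~$d$ is the gap of a machine running in time polynomial in $|d|$ and
$|Q|(|C|+1)^r$.
\end{lemma}

\begin{proof}
Instances up to renaming of the elements outside~$C$ form a monoid, whose
operation is union after making these elements disjoint. If $d$ is $C$-local,
then $\ov d$ is multiplicative on this monoid and is $1$ on the empty instance.
Distinct such functions are linearly independent, by the Dedekind--Artin lemma
on characters. This proves uniqueness.

For existence, we use the identities
\[
\ov{c_1\wedge\dots\wedge c_\ell}
=\sum_{\emptyset\neq J\subseteq\{1,\dots,\ell\}}(-1)^{|J|+1}\prod_{j\in J}\ov{c_j}
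\qquad\text{and}\qquad
\ov c=\ov c\cdot\prod_{a\in C}\ov{c[a/x_c]}.
\]
The second one holds because $c[a/x_c]$ implies~$c$. We apply them by a
nondeterministic procedure that maintains a sign and a set~$S$, initially $+1$
and~$\emptyset$. To \emph{expand} a CQ, guess a non-empty set $J$ of its
components, multiply the sign by $(-1)^{|J|+1}$, and add these components
to~$S$. Then expand $c[a/x_c]$ for each non-ground $c\in J$ and each $a\in C$.
Expand all disjuncts of~$Q$ in turn. A run makes at most $|Q|(|C|+1)^r$ calls,
by the count above, and ends with $S\subseteq\pool(Q,C)$. By the identities,
$\ov Q$ is the sum over all runs of the sign times~$\ov{\bigvee S}$.

We claim that $\bigvee S$ is $C$-local. It suffices to show that, whenever some
$c\in S$ has a homomorphism $h$ to an instance, a $C$-connected subinstance
satisfies a member of~$S$. We use induction on the number of variables of~$c$.
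If $c$ is ground or $h(x_c)\notin C$, then the image of~$h$ is $C$-connected. If
$h(x_c)=a\in C$, then the instance satisfies $c[a/x_c]$. Some component of this
query is in~$S$ and has fewer variables, so the induction hypothesis applies.

Thus $\mu_C(Q,d)$ is the signed number of runs for which $\bigvee S$ is
equivalent to~$d$. This equivalence is tested in PTIME, as both queries are
hierarchical. A run that fails the test branches into one accepting and one
rejecting run.
\end{proof}

We next describe what prevents a local query from being split. Consider a fact
whose distinct elements outside~$C$ are $b_1<\dots<b_\ell$. Its \emph{type}
$\tau$ is obtained by replacing each $b_i$ with a placeholder~$\square_i$, and
$\ell$ is its \emph{width}. The pairs $(\tau,i)$ for $1\leq i\leq\ell$ are the
\emph{places} of~$\tau$, and we say that $b_i$ \emph{occupies} $(\tau,i)$ in the
fact.

\begin{definition}
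Let $\mathcal M$ be a set of minimal models of a UCQ~$d$. The places
\emph{marked} by~$\mathcal M$ form the smallest set such that, for each
$M\in\mathcal M$ and each element $b\notin C$:
\begin{enumerate}
\item[(M1)] if some fact of $M$ does not contain $b$, then all places that $b$
occupies in~$M$ are marked;
\item[(M2)] if $b$ occupies a marked place in $M$, then all places that it
occupies in~$M$ are marked.
\end{enumerate}
We call $\mathcal M$ a \emph{$C$-obstruction} of~$d$ if it marks all places of
some type of positive width.
\end{definition}

\begin{lemma}\label{lem:pivot}
A $C$-local UCQ $d$ has no $C$-obstruction iff we can choose one place in each
type of positive width, called its \emph{pivot}, with the following property. In
every minimal model of~$d$ that has an element outside~$C$, the same element
occupies the pivot in all facts.
\end{lemma}

\begin{proof}
Suppose that pivots exist. An element occupies at most one place in a fact. So,
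in a minimal model, the element that occupies the pivots occurs in all facts
and occupies no other place. Hence neither rule ever marks a pivot.

Conversely, mark places using all minimal models of~$d$, and take as pivot the
first unmarked place of each type. Let $M$ be a minimal model with an element
outside~$C$. As $M$ is $C$-connected, all its facts have positive width. Call an
element \emph{clean} if it occupies an unmarked place in~$M$. A clean element
occurs in all facts by~(M1), and only at unmarked places by~(M2). Thus, in every
fact, the unmarked places are occupied exactly by the clean elements, and the
smallest clean element occupies the pivot.
\end{proof}

We now state what we use from the dichotomy theorem. In this statement, symbols
of arity zero are allowed. An instance is \emph{ranked} if each fact lists its
elements in strictly increasing order. A constant-free UCQ is \emph{ranked} if
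each disjunct is isomorphic to a ranked instance, and \emph{disjunctive} if each
disjunct is connected. The \emph{M\"obius expansion} of a ranked UCQ is obtained
by writing it as a conjunction of disjunctive queries, applying
inclusion--exclusion, and collecting equivalent terms. It is a linear
combination of ranked disjunctive queries whose coefficients sum to~$1$.

\begin{theorem}[\cite{ds12}]\label{thm:ds}
Assume $\hyp$, and let $P$ be a ranked UCQ such that $\mathrm{PQE}(P)$ is in
PTIME on ranked instances.
\begin{enumerate}
\item[(a)] The same is true of every query with a non-zero coefficient in the
M\"obius expansion of~$P$.
\item[(b)] If $P$ is disjunctive and minimized, then we can choose a position in
each symbol of positive arity so that every disjunct with variables has a root
that occurs at the chosen position in each of its atoms.
\end{enumerate}
\end{theorem}

In the terminology of~\cite{ds12}, part~(b) says that each symbol-component with
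variables has a separator. If (a) or (b) fails, then their algorithm fails
on~$P$, and their hardness theorem applies.

\begin{lemma}\label{lem:transfer}
If $Q$ is a safe hierarchical UCQ and $\mu_C(Q,d)\neq0$, then $d$ is safe and
has no $C$-obstruction.
\end{lemma}

\begin{proof}
Regard each type of width $\ell$ as a symbol of arity~$\ell$, and encode a fact
of type $\tau$ by $\tau(b_1,\dots,b_\ell)$. This defines a bijection $\enc$ from
instances to ranked instances with elements outside~$C$. For a UCQ~$P$, let
$P^*$ be the union of the CQs $\enc(M)$, where $M$ ranges over the minimal
models of~$P$ and elements are read as variables. Up to renaming there are
finitely many of them, so $P^*$ is a ranked UCQ. It is disjunctive if $P$ is
$C$-local. A homomorphism from $\enc(M)$ to $\enc(I)$ gives one from $M$ to~$I$
that fixes~$C$. Hence $I\models P$ iff $\enc(I)\models P^*$, and $P$ is safe iff
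$\mathrm{PQE}(P^*)$ is in PTIME on ranked instances.

On ranked instances, we thus have
$\ov{Q^*}=\sum_{d'}\mu_C(Q,d')\,\ov{d'^*}$, and the queries $d'^*$ are pairwise
inequivalent. Ranked queries that agree on ranked instances are equivalent, and
the uniqueness argument of Lemma~\ref{lem:expand} applies to ranked instances
under disjoint union. So these coefficients are those of the M\"obius expansion
of~$Q^*$. By Theorem~\ref{thm:ds}(a), the query $d$ is safe.

Now apply Theorem~\ref{thm:ds}(b) to the minimized form of~$d^*$. This chooses a
place in each type of positive width. If $M$ is a minimal model of~$d$, then by
minimality $\enc(M)$ is the image of a disjunct of this minimized query. If $M$
has an element outside~$C$, then that disjunct has variables, and the image of
its chosen root occupies the chosen place in every fact. We conclude by
Lemma~\ref{lem:pivot}.
\end{proof}

We can now state the criterion. Let $Q$ be a hierarchical UCQ of arity~$r$, and
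let $C_0$ be its set of constants. Fix distinct elements
$a_1,\dots,a_r\notin C_0$, and put
\[
C_i=C_0\cup\{a_1,\dots,a_i\},\qquad N=|Q|\,(|C_0|+2r)^r.
\]
A \emph{trace} of~$Q$ is a sequence $d_0,\dots,d_k$ with $0\leq k<r$, where each
$d_i$ is a union of members of $\pool(Q,C_i)$ and
$\mu_{C_i}(d_{i-1},d_i)\neq0$, with $d_{-1}=Q$. Since
$\pool(d_{i-1},C_i)\subseteq\pool(Q,C_i)$, every term of the expansion
of~$d_{i-1}$ for~$C_i$ is equivalent to such a union. Each set $\pool(Q,C_i)$
has at most $N$ members.

\begin{proposition}\label{prp:criterion}
A hierarchical UCQ $Q$ is safe iff there is no trace $d_0,\dots,d_k$ such that
$d_k$ has a $C_k$-obstruction. Given a safe hierarchical $Q$ and a probabilistic
instance~$I$, we can compute $\Pr(Q)$ in time $2^{N^{O(1)}}|I|^{O(1)}$.
\end{proposition}

\begin{proof}
If $Q$ is safe, then there is no such trace, by repeated use of
Lemma~\ref{lem:transfer}. Suppose conversely that there is none. We give an
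algorithm with the stated running time.

Discard the facts whose symbol is not in~$Q$, and expand $Q$ for~$C_0$. It then
suffices to solve the following task for $k=0$: given a trace $d_0,\dots,d_k$
and a probabilistic instance $J$ whose facts all contain $a_1,\dots,a_k$,
compute $\Pr(\neg d_k)$ on~$J$.

Choose pivots for $d_k$ and $C_k$ by Lemma~\ref{lem:pivot}. Put each fact of
width zero in a part of its own. For each $b\notin C_k$, let $J_b$ be the set of
facts in which $b$ occupies the pivot. Every minimal model of~$d_k$ included
in~$J$ lies in one part, so this partition splits~$d_k$. The parts of width zero
are immediate. In~$J_b$, exchange the elements $b$ and~$a_{k+1}$. This preserves
the probability of~$d_k$, and now all facts contain $a_1,\dots,a_{k+1}$. If
$k+1<r$, we expand $d_k$ for~$C_{k+1}$ and recurse on each term. If $k+1=r$,
then the part has at most $|Q|\,r!\leq N$ facts, and we enumerate its worlds.

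There are at most $r2^{rN}$ traces, and each fact takes part in at most one call
per trace. The coefficients are computed in time $2^{N^{O(1)}}$ by
Lemma~\ref{lem:expand}. So are the pivots, since a minimal model of~$d_k$ has at
most $|Q|$ facts, and only the relative order of its elements outside~$C_k$
matters. All computed values are probabilities of events, or partial sums of
them with coefficients of $N^{O(1)}$ bits. They can all be written over the
product of the input denominators. The time bound follows.
\end{proof}

\begin{corollary}\label{cor:gap}
There is a nondeterministic machine that runs in time $N^{O(1)}$ on a
hierarchical UCQ~$Q$, and whose gap $G(Q)$ is zero if $Q$ is safe and positive
otherwise.
\end{corollary}

\begin{proof}
For $k<r$, there are at most $rN$ places for~$C_k$. From any obstruction we
obtain one with at most $rN$ models, by keeping for each marked place the model
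that marks it first. Each model has at most $|Q|$ facts, and its elements
outside~$C_k$ can be renamed to small numbers in an order-preserving way.

The machine guesses $k$, the unions $d_0,\dots,d_k$, and such a small
family~$\mathcal M$. It checks that the members of $\mathcal M$ are minimal
models of~$d_k$, which takes time $N^{O(1)}$ because $d_k$ is hierarchical, and
that they form a $C_k$-obstruction. If a check fails, it produces gap zero.
Otherwise, using Lemma~\ref{lem:expand}, it produces the gap
\[
\prod_{i=0}^k\mu_{C_i}(d_{i-1},d_i)^2 .
\]
The total gap is a sum of non-negative terms. By
Proposition~\ref{prp:criterion}, some term is positive iff $Q$ is unsafe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to show membership. Minimize the input in exponential time. If the
result is not hierarchical, then it is unsafe by Lemma~\ref{lem:hier}, and we
produce gap~$1$. Otherwise, run the machine of Corollary~\ref{cor:gap}, for
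which $N=2^{O(|Q|\log|Q|)}$.
\end{proof}

\section{Queries of Bounded Arity}\label{sec:bounded}

When the arity is bounded, $N$ is polynomial in~$|Q|$. The cost of finding a
hierarchical form of the query is then no longer negligible.

\subsection{Arity at Least Three}

\begin{theorem}\label{thm:bounded}
Assume $\hyp$, and fix $r\geq3$. Deciding safety is $(\NPC)$-complete both for
CQs and for UCQs of arity at most~$r$, with constants allowed. If $r\geq5$,
hardness holds for CQs without constants.
\end{theorem}

\begin{proof}
Call \emph{certificate} for~$Q$ a hierarchical UCQ $Q'$ obtained from $Q$ by
deleting disjuncts and atoms, together with homomorphisms proving that $Q'$ is
equivalent to~$Q$. By Lemma~\ref{lem:hier} and Corollary~\ref{cor:gap}, the
query $Q$ is safe iff it has a certificate and the sum of $G(Q')$ over all
certificates is zero. The first condition is in NP, and the second is in~\CeP.

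For hardness, we first reduce from $3$-colorability. Let $E$ be a ternary
symbol, and let $q_0$ consist of the six atoms $E(\vec u)$, where $\vec u$
ranges over the orderings of three variables. This query is safe, because
grouping facts by their set of elements splits it into parts of bounded size.
For a simple graph~$H$, let $q_H$ consist of $q_0$ and of one atom
$E(x_u,x_v,z_{uv})$ for each edge~$uv$, on new variables. Then $q_H$ maps
to~$q_0$ iff $H$ is $3$-colorable, and in this case $q_H$ is equivalent to~$q_0$
and is safe. Otherwise, the edges that remain in the minimized form of~$q_H$
contain a cycle, since forests are $3$-colorable. Two adjacent vertices of this
cycle show that the minimized query is not hierarchical, so $q_H$ is unsafe.

Let $Q$ be the query of Proposition~\ref{prp:reduction}(i) or~(ii) for a pattern
system with $n=0$. It has arity $3$ or~$5$, respectively. As $q_H$ and $Q$ have
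disjoint signatures, $\Pr(q_H\wedge Q)=\Pr(q_H)\Pr(Q)$, and either factor can be
made equal to~$1$. So $q_H\wedge Q$ is safe iff $H$ is $3$-colorable and
$\chi=0$. We conclude by Lemma~\ref{lem:pattern}.
\end{proof}

\subsection{Graph Queries}

For graph queries, the NP part of the problem disappears, although minimization
itself is still NP-hard.

\begin{lemma}\label{lem:stars}
Given a graph UCQ $Q$, we can decide in PTIME whether it is equivalent to a
hierarchical UCQ. If so, we can compute in PTIME an equivalent hierarchical
graph query, which is a CQ if $Q$ is.
\end{lemma}

\begin{proof}
The \emph{star} of a variable $v$ in a disjunct $q$ is the set of atoms that
contain~$v$. It is hierarchical. Let $q^\circ$ be the conjunction of
variable-disjoint copies of all stars of~$q$, and let $Q^\circ$ be the union of
the queries~$q^\circ$. Clearly $Q$ implies~$Q^\circ$. A connected hierarchical
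CQ that maps to~$q$ maps into the star of the image of its root. So every
hierarchical CQ that maps to~$q$ also maps to~$q^\circ$. It follows that $Q$ is
equivalent to a hierarchical UCQ iff $Q^\circ$ implies~$Q$, in which case we
return~$Q^\circ$.

To test this implication, it suffices to decide whether a connected graph CQ $p$
maps to a star $Z$ with center~$v$. We look for the set $X$ of variables that
are sent to~$v$. The following conditions are necessary and sufficient:
\begin{itemize}
\item every atom of $p$ has a variable in~$X$;
\item if all variables of an atom are in~$X$, then replacing them by~$v$ gives
an atom of~$Z$;
\item if $x\notin X$, then there is a variable $w\neq v$ of~$Z$ such that
sending $x$ to~$w$ and all other variables to~$v$ maps every atom containing~$x$
into~$Z$.
\end{itemize}
As atoms have at most two variables, these conditions form an instance of 2-SAT.
\end{proof}

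\begin{proposition}\label{prp:graph-ucq}
Assume $\hyp$. Deciding safety is \CeP-complete for graph UCQs.
\end{proposition}

\begin{proof}
Membership follows from Lemmas~\ref{lem:hier} and~\ref{lem:stars} and
Corollary~\ref{cor:gap}. For hardness, take a hypergraph on $\{0,\dots,K\}$ from
Lemma~\ref{lem:pattern}, and form the union, over its edges~$e$, of the CQs
$\bigwedge_{i\in e}h_i$. The corresponding Boolean function has Euler
characteristic~$-\chi$, so Theorem~\ref{thm:chain} applies.
\end{proof}

For a single graph CQ, no cancellation occurs, and it is enough to look for an
\emph{inversion} in the sense of~\cite{ds07b}.

\begin{proposition}\label{prp:graph-cq}
Assume $\hyp$. Deciding safety is in PTIME for graph CQs.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:hier} and~\ref{lem:stars}, we may assume that the input $q$
is hierarchical. We minimize it in PTIME by deleting redundant atoms one at a
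time. A component with at least two variables is either \emph{flat}, with two
roots and no other variable, or \emph{pointed}, with one root and some other
variables that we call \emph{leaves}.

Consider the graph on the positions $(R,1),(R,2)$ of the binary symbols, where
two positions are adjacent if a variable of a flat component occurs at both. A
position is \emph{lower} if a leaf occurs at it, and \emph{upper} if the other
position of its symbol is lower. We claim that $q$ is safe iff no path, possibly
of length zero, joins an upper position to a lower one.

The components of~$q$ are pairwise incomparable for implication. So the terms of
the expansion of~$q$ for $C=\emptyset$ are all the non-empty unions of
components, with coefficients~$\pm1$. Let $d$ be the union of all components.
Since $q$ is minimized, every injective image of a component is a minimal model
of~$d$. Each position gives two places in types of width two, according to
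whether it holds the smaller or the larger element. Rule~(M1) marks both places
of each lower position, and rule~(M2) propagates this along paths. If an upper
position $(R,i)$ is reached, then both positions of~$R$ have all their places
marked. Then $d$ has an obstruction, and $q$ is unsafe by
Lemma~\ref{lem:transfer}.

Suppose that there is no such path. Exchanging the two positions of every symbol
preserves adjacency and exchanges upper and lower positions. Hence each symbol
has at most one position connected to an upper position. Assign each fact to the
element at this position if there is one, and to its smallest element otherwise.
In any image of a component, all facts are assigned to the same element. For a
pointed component, this element is the image of the root. For a flat component,
we use that the positions of each variable are pairwise adjacent. So this
assignment splits every union of components. In the part of an element~$b$,
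every fact contains~$b$. We expand for $C=\{b\}$. Each term is then split,
according to the other element of a fact, into parts of bounded size. Thus $q$
is safe.
\end{proof}

\section{Evaluating Safe Queries}\label{sec:evaluation}

We now consider the combined complexity of PQE for a class of queries, on
arbitrary instances. The input query is promised to belong to the class. We
first fix the signature, as is done in~\cite{ams17}.

\begin{proposition}\label{prp:fixed}
Assume $\hyp$. Fix a signature and a finite set of constants, and let
$\mathcal Q$ be any class of UCQs over them. The combined complexity of PQE
for~$\mathcal Q$ is in PTIME if all queries of~$\mathcal Q$ are safe, and is
\#P-hard otherwise.
\end{proposition}

\begin{proof}
A single unsafe query gives hardness. For tractability, we use that there are
only finitely many hierarchical CQs over the given signature and constants, up
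to equivalence \cite[Lemma~2.18]{ds07b}. Fix representatives $q_1,\dots,q_\ell$.

Given a safe query~$Q$, replace each disjunct $q$ with the conjunction of those
$q_i$ that map to~$q$, and remove duplicates. This takes polynomial time, as the
$q_i$ are fixed. The result $Q'$ is implied by~$Q$. By Lemma~\ref{lem:hier}, the
query $Q$ is equivalent to a union of some of the~$q_i$. Each disjunct of~$Q$
receives a homomorphism from one of these, so $Q'$ also implies~$Q$. Finally,
$Q'$ belongs to a fixed finite set of safe queries, and we run its PTIME
algorithm.
\end{proof}

Fixing the signature is necessary. For instance, the CQs
$\bigwedge_j\exists x\,A(x)\wedge B_j(x)$ are safe, but with certain $B_j$-facts
they express arbitrary monotone CNFs over the $A$-facts, so their combined
complexity is \#P-hard~\cite{pb83}. Our last result determines the dependence on
the query in general. The \emph{exponential time hypothesis} (ETH)~\cite{ip01}
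implies that 3-SAT on $n$ variables cannot be solved in time~$2^{o(n)}$.

\begin{theorem}\label{thm:eval}
Assume $\hyp$. A safe UCQ of size $m$ can be evaluated on a probabilistic
instance $I$ in time $2^{2^{O(m\log m)}}|I|^{O(1)}$. Under ETH, no algorithm
does so in time $|I|^{2^{o(m\log m)}}$, and in particular none does so in time
$2^{2^{o(m\log m)}}|I|^{O(1)}$. The lower bound holds for constant-free CQs with
a bounded number of atoms, of unbounded arity.
\end{theorem}

\begin{proof}
For the upper bound, minimize the query, and apply Lemma~\ref{lem:hier} and
Proposition~\ref{prp:criterion}.

For the lower bound, take a 3-CNF with at most $n$ variables and at most $n$
clauses, where $n\geq2$. Let $s$ be least such that $s!\geq n$. Then
$s!\leq sn$ and $s\log s=O(\log n)$. Add unused variables and repeat clauses so
that there are exactly $s!$ of each. Fix disjoint sets $A$ and $B$ of $s$
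elements. Index the variables by the orderings $\vec a$ of~$A$, and the clauses
by the orderings $\vec b$ of~$B$.

We use six symbols $X_{v,i}$ of arity~$2s$, for $v\in\{0,1\}$ and
$i\in\{1,2,3\}$. The instance $I$ contains all facts $X_{v,i}(\vec a,\vec b)$,
except those where the $i$-th literal of clause~$\vec b$ is on the
variable~$\vec a$ and is falsified by the value~$v$. Let $\rho$ range over two
operations on $s$-tuples: exchanging the first two entries, and rotating by one
position. Let $U$ be the union of the following CQs:
\begin{align*}
&X_{v,i}(\vec x,\vec y)\wedge X_{v',i'}(\vec x,\vec y)
&&\text{for }(v,i)\neq(v',i'),\\
&X_{v,i}(\vec x,\vec y)\wedge X_{v',i'}(\vec x,\rho\vec y)
&&\text{for }v\neq v',\\
&X_{v,i}(\vec x,\vec y)\wedge X_{v',i'}(\rho\vec x,\vec y)
&&\text{for }i\neq i'.
\end{align*}

A world that violates $U$ has at most one fact for each pair $(\vec a,\vec b)$.
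The two operations generate all permutations. So a world with exactly one fact
per pair violates $U$ iff $v$ depends only on~$\vec a$ and $i$ depends only
on~$\vec b$. By the definition of~$I$, such a world amounts to a valuation
together with a true literal in each clause. Hence the formula is satisfiable
iff some world with $(s!)^2$ facts violates~$U$.

Let $F\leq6(s!)^2$ be the number of facts, and give them all probability~$p$.
Then $\Pr(\neg U)=\sum_jn_j\,p^j(1-p)^{F-j}$, where $n_j$ counts the violating
worlds with $j$ facts. We recover all $n_j$ by interpolation from $F+1$ values
of~$p$. As $U$ has boundedly many disjuncts, inclusion--exclusion expresses
$\Pr(U)$ through boundedly many conjunctions of disjuncts. These are CQs with a
bounded number of atoms and of size $m=\Theta(s)$. Each of them is safe: the
partition of facts by their set of elements splits all disjuncts of~$U$, and the
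size of its parts is bounded in terms of the query.

We have $|I|=n^{O(1)}$ and $m\log m=O(\log n)$. An algorithm running in time
$|I|^{2^{o(m\log m)}}$ would therefore decide satisfiability in time
$2^{n^{o(1)}}$. A 3-CNF without repeated clauses has size polynomial in its
number of variables, so this contradicts ETH.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have determined how the dichotomy of Dalvi and Suciu behaves when the query
is part of the input. Assuming $\hyp$, recognizing the safe queries is
\CeEXP-complete, even for CQs, and Table~\ref{tab:main} shows how this cost
decreases with the arity. Under ETH, evaluating safe queries requires time
doubly exponential in the query in the worst case. Thus the cost of safe
queries pointed out in~\cite{ams17} is inherent. It comes from letting the
signature or the set of constants grow: when both are fixed, safe queries have
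PTIME combined complexity.

\paragraph*{Future work.}
Our \CeP{} lower bound for CQs uses two constants in arities three and four. We
do not know the exact complexity of safety for constant-free CQs of these
arities: the proof of Theorem~\ref{thm:bounded} only places it between NP
and~\NPC. One can also ask the recognition question for larger languages with a
known dichotomy, such as Datalog on graphs~\cite{ac22}. Finally, we do not know
which classes of safe queries over growing signatures have PTIME combined
complexity.

\end{document}
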